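# Sharp discount thresholds for the projected Bellman equation, linear Q-learning, and approximate value iteration under the best sampling distribution

Claude

*Autonomous unpublished manuscript*

## Abstract

Given $p$ linear features, we ask how large the discount factor can be if the sampling distribution is chosen to make the projected Bellman equation (PBE) uniquely solvable on every Markov decision process. The threshold is exactly $1/\lambda_p$, where $\lambda_p$ is the maximal projection constant of $p$-dimensional normed spaces. The same threshold governs approximate value iteration (AVI). It also governs linear Q-learning, in an orthonormal basis for every $p$ and in any basis for $p=2,3,7,23$. For two features it equals $3/4$, and for large $p$ it is asymptotic to $p^{-1/2}$. The strictly negatively row dominating diagonal (SNRDD) condition falls short by a power of $p$: its threshold lies between $p^{-2/3}$ and $p^{-5/8}$, up to logarithms. Lastly, knowing the transition kernel when choosing the distribution is worth at most two features.

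## 1 Introduction

Value-based reinforcement learning rests largely on Q-learning and approximate value iteration (AVI). With linear features, both algorithms look for a solution of the projected Bellman equation (PBE). This equation can have no solution or several, and both algorithms can diverge (Baird, 1995; Gordon, 1995).

Lim and Lee (2025) organize the positive theory around three matrix conditions. One is the strictly negatively row dominating diagonal (SNRDD) condition. The other two make AVI a contraction, in the values or in the parameters. They point out that SNRDD becomes harder to meet as the number of features grows, and that the other two are difficult to ensure.

All three conditions involve the sampling distribution, and two involve the basis of the feature space. A learner with a simulator controls both, and neither changes which functions can be represented. So we ask: *up to what discount factor can the conditions be enforced by these choices, and can any other condition do better?*

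The *threshold* of a property is the supremum of the discount factors at which every set of $p$ features admits a sampling distribution that guarantees the property for all transition kernels and rewards. Our contributions are as follows.

1. **The exact threshold for PBE and AVI (Theorem 3.2).**
   - It equals $1/\lambda_p$, where $\lambda_p$ is the maximal projection constant.
   - The contraction condition in the values attains it, so no sufficient condition has a larger threshold.

2. **Convergence of linear Q-learning (Theorem 4.3).**
   - In a basis orthonormal for the sampling distribution, the threshold is again $1/\lambda_p$.
   - In a prescribed basis it lies between $1/\delta_p$ and $1/\lambda_p$, where $\delta_p=\sqrt{p+2}-2/(1+\sqrt{p+2})$. These bounds coincide for $p=1,2,3,7,23$, and their ratio tends to one.

3. **The reach of SNRDD (Theorem 5.1).**
   - A suitable basis and distribution enforce SNRDD up to a discount factor of order $(p\log p)^{-2/3}$.
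   - Its threshold is at most the reciprocal of the largest Banach–Mazur distance to the cube. This is $2/3$ for $p=2$, and is polynomially smaller than $1/\lambda_p$ for large $p$.

4. **A known transition kernel helps little (Theorem 6.1).** If the distribution may depend on the kernel, the threshold for PBE is still at most $1/\lambda_{p-2}$.

**Related Works:** Melo et al. (2008) and Chen et al. (2022) prove convergence of linear Q-learning under second-moment conditions. Lee and Lim (2026) analyze it as a switching system, and Mehta and Meyn (2026) give examples with no solution or several. These works analyze a given sampling rule. For policy evaluation on an ergodic chain, the stationary distribution works at every discount factor (Tsitsiklis and Van Roy, 1997), and Kolter (2011) optimizes over a convex set of safe distributions. Both depend on the kernel.

The best earlier guarantee we know that depends only on $p$ comes from the design of Kiefer and Wolfowitz (1960). Its least-squares projection has infinity norm at most $\sqrt p$ (Lattimore et al., 2020; Krieg et al., 2024, Remark 15). With the standard convergence arguments, it covers $\gamma<1/\sqrt p$. Our designs improve on this for every $p\ge2$, and the matching converse shows that nothing more can be gained.

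| $p$ | 2 | 3 | 7 | 23 |
|---|---|---|---|---|
| Kiefer–Wolfowitz, $1/\sqrt p$ | 0.707 | 0.577 | 0.378 | 0.209 |
| Exact threshold, $1/\lambda_p$ | $3/4$ | $(\sqrt5-1)/2$ | $2/5$ | $3/14$ |

The bound $\lambda_p\le\delta_p$ was stated by König and Tomczak-Jaegermann (1994) and proved by Deręgowska and Lewandowska (2023), using an argument of Bukh and Cox (2020). Q-learning needs more than a projection of small norm, and Lemma 4.1 adapts that argument to supply it. Section 5 is related to the recent $O(p^{2/3})$ bound of Friedland et al. (2026) on the distance to the cube.

## 2 Preliminaries

### 2.1 Markov decision process (MDP)

An MDP has finite state and action sets $\mathcal S,\mathcal A$ and a discount factor $\gamma\in(0,1)$. Put $\mathcal X=\mathcal S\times\mathcal A$ and $n=|\mathcal X|$. The transition kernel is a stochastic matrix $P\in\mathbb R^{n\times|\mathcal S|}$, and $R\in\mathbb R^n$ is the mean of a bounded reward. The Bellman operator
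$$(\mathcal HQ)(x)=R(x)+\gamma\sum_{s'}P(x,s')\max_aQ(s',a)$$
is a $\gamma$-contraction in $\|\cdot\|_\infty$, with fixed point $Q^*$. For a policy $\pi$, let $(\Pi_\pi Q)(s)=\sum_a\pi(a\mid s)Q(s,a)$. For matrices, $\|\cdot\|_\infty$ is the largest absolute row sum.

### 2.2 Linear function approximation of the Q-function

The feature matrix $\Phi\in\mathbb R^{n\times p}$ has rows $\phi(x)^\top$ and is always assumed to have rank $p$. A *sampling distribution* is a probability vector $d$ on $\mathcal X$ with positive entries. Write $\Delta^\circ$ for the set of these and $\mathbb E_d$ for expectation under $d$. With $D=\operatorname{diag}(d)$, let
$$G_d=\Phi^\top D\Phi,\qquad W_d=G_d^{-1}\Phi^\top D,\qquad \Gamma_d=\Phi W_d .$$
Thus $\Gamma_d$ is the least-squares projection onto the range of $\Phi$. The PBE, AVI and linear Q-learning are
$$F(\theta):=\Phi^\top D\big(\mathcal H(\Phi\theta)-\Phi\theta\big)=0,\tag{1}$$
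$$\theta_{k+1}=W_d\,\mathcal H(\Phi\theta_k),\tag{2}$$
$$\theta_{k+1}=\theta_k+\alpha_k\phi(x_k)\Big(r_k+\gamma\max_a\phi(s_k',a)^\top\theta_k-\phi(x_k)^\top\theta_k\Big).\tag{3}$$
In (3), the samples are i.i.d. with $x_k\sim d$, $s'_k\sim P(x_k,\cdot)$ and reward $r_k$. The step sizes are positive, with $\sum\alpha_k=\infty$ and $\sum\alpha_k^2<\infty$. The associated ODE is $\dot\theta=F(\theta)$.

Let $T_\pi=\gamma\Phi^\top DP\Pi_\pi\Phi-G_d$. The three conditions of Lim and Lee (2025), required here for every policy $\pi$, are
$$S_i(T_\pi):=[T_\pi]_{ii}+\sum_{k\ne i}\big|[T_\pi]_{ik}\big|<0\quad\text{for all }i\qquad\text{(SNRDD)},\tag{4}$$
$$\gamma\|\Gamma_dP\Pi_\pi\|_\infty<1,\tag{5}$$
$$\gamma\|W_dP\Pi_\pi\Phi\|_\infty<1.\tag{6}$$
A *change of basis* replaces $\Phi$ by $\Phi B$ with $B$ invertible. It only reparameterizes (1) and (2), and it leaves (5) unchanged. It does affect (3), (4) and (6).

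### 2.3 Projection constants

For a subspace $E\subseteq\mathbb R^N$, let $\lambda(E)$ be the least infinity norm of a linear projection of $\mathbb R^N$ onto $E$. The *maximal projection constant* $\lambda_p$ is the supremum of $\lambda(E)$ over all $N$ and all $E$ of dimension $p$. We use three known facts.

**Lemma 2.1.**

1. (Chalmers and Lewicki, 2009; see Deręgowska and Lewandowska, 2023, Theorem 1.1.) If $U\in\mathbb R^{N\times p}$ has orthonormal columns and $t\in\mathbb R^N_{\ge0}$ has $\|t\|_2=1$, then $\sum_{i,j}t_it_j|[UU^\top]_{ij}|\le\lambda_p$.
2. (Deręgowska and Lewandowska, 2023.) We have $\lambda_p\le\delta_p$, with equality for $p=1,2,3,7,23$.
3. (König, 1985; see also Appendix A.) We have $\lambda_p/\sqrt p\to1$.

## 3 Projected Bellman equation

The definition of $\lambda_p$ allows arbitrary projections, while a sampling distribution yields only weighted least-squares projections. Our first result says that, in the worst case, this restriction costs nothing.

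**Proposition 3.1.** For every $\Phi$ with $p$ columns, $\inf_{d\in\Delta^\circ}\|\Gamma_d\|_\infty\le\lambda_p$.

The proof, in Appendix B.1, finds a distribution that puts almost all its mass on the rows of $\Gamma_d$ with the largest absolute sums.

**Theorem 3.2.**

1. Suppose $\gamma\lambda_p<1$. For every $\Phi$ with $p$ columns there is $d\in\Delta^\circ$ such that, for all $P$ and $R$, condition (5) holds, the PBE has a unique solution $\theta^*$, and AVI converges to it geometrically from every initial point. Moreover,
$$\|\Phi\theta^*-Q^*\|_\infty\le\frac{1+\|\Gamma_d\|_\infty}{1-\gamma\|\Gamma_d\|_\infty}\,\min_\theta\|\Phi\theta-Q^*\|_\infty .$$
2. Suppose $\gamma\lambda_p>1$. There is $\Phi$ with $p$ columns such that, for every $d\in\Delta^\circ$, each of the following happens for some $P$ and $R$: the PBE has no solution; the PBE has infinitely many solutions; AVI diverges from some initial point.

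The proof is in Appendix B.2.

**Remark 3.3.** The Kiefer–Wolfowitz design does not prove Proposition 3.1. For the feature vectors $e_1,\dots,e_p,\mathbf 1/\sqrt p$, that design is uniform on the first $p$ vectors, and its projection has norm exactly $\sqrt p$.

## 4 Convergence of Q-learning

### 4.1 A sampling distribution that makes the mean update monotone

Q-learning can be unstable even when AVI converges, as Lim and Lee (2025) show by example. We therefore choose $d$ to make $-F$ strongly monotone, a property that survives every change of basis. The requirement is linear in $d$, and its dual is an inequality for low-rank matrices.

**Lemma 4.1.** Let $A\in[-1,1]^{m\times m}$ have unit diagonal and rank at most $p$. It need not be symmetric. For every probability vector $w$,
$$\sum_{k,l}w_kw_lA_{kl}^2\ge\frac1p,\qquad\sum_{k,l}w_kw_l|A_{kl}|\le\delta_p\sum_{k,l}w_kw_lA_{kl}^2 .$$

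**Proposition 4.2.** Suppose $\gamma\delta_p<1$. For every $\Phi$ with $p$ columns there is $d\in\Delta^\circ$ such that every $f$ in the range of $\Phi$ satisfies
$$\mathbb E_df^2-\gamma\|f\|_\infty\,\mathbb E_d|f|\ \ge\ \frac{1-\gamma\delta_p}{2p}\,\|f\|_\infty^2 .\tag{7}$$

The proofs are in Appendices B.3 and B.4.

### 4.2 Analysis of Q-learning

**Theorem 4.3.**

1. Suppose $\gamma\delta_p<1$, and take $d$ from Proposition 4.2. In every basis, and for all $P$, $R$ and $\theta_0$, the iteration (3) converges almost surely to the unique solution of the PBE.
2. Suppose $\gamma\lambda_p<1$, and take $d$ with $\gamma\|\Gamma_d\|_\infty<1$. The same conclusion holds in the basis $\Phi G_d^{-1/2}$.
3. Suppose $\gamma\lambda_p>1$, and take $\Phi$ from Theorem 3.2(2). For every basis and every $d\in\Delta^\circ$, there are $P$, $R$ and $\theta_0$ for which $\|\mathbb E\theta_k\|_2\to\infty$.

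The proof is in Appendix B.5. By Lemma 2.1(2), parts 1 and 3 determine the threshold of unmodified Q-learning for $p=2,3,7,23$.

**Remark 4.4.** The distribution of Proposition 4.2 also serves AVI. If $\|u\|_\infty\le1$ and $f=\Gamma_du\ne0$, then $\mathbb E_df^2=\mathbb E_d[fu]\le\mathbb E_d|f|$, and (7) gives $\gamma\|f\|_\infty<1$. Hence $\gamma\|\Gamma_d\|_\infty<1$. In particular, Proposition 4.2 implies the bound $\lambda_p\le\delta_p$.

## 5 The reach of the SNRDD condition

Condition (5) has the best possible threshold. We now turn to (4) and (6), and let the learner choose the basis as well as the distribution.

For a $p$-dimensional normed space $E$, the Banach–Mazur distance $d_{BM}(E,\ell_\infty^p)$ is the least value of $\|U\|\|U^{-1}\|$ over isomorphisms $U:E\to\ell_\infty^p$. Let $b_p$ be its maximum over $E$.

**Theorem 5.1.**

1. Suppose $\gamma\le\frac15\big(p\ln(ep)\big)^{-2/3}$. For every $\Phi$ with $p$ columns, there are a basis and a distribution $d\in\Delta^\circ$ such that (4) and (6) hold for all $P$.
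2. Suppose $\gamma b_p>1$. There is $\Phi$ with $p$ columns such that, for every basis and every $d\in\Delta^\circ$, each of (4) and (6) fails for some $P$.

The proof is in Appendix B.6. The distribution in part 1 has two scales. Almost all its mass lies on points that are interpolated, and the remainder fits about $(p\log p)^{2/3}$ further coordinates by least squares.

**Remark 5.2.** Asplund (1960) proved $b_2=3/2$. Up to powers of $\log p$, Tikhomirov (2019) proved $b_p\ge p^{5/9}$, and Friedland (2026) and Hmadi (2026) proved $b_p\ge p^{5/8}$. Since $\lambda_p\le\sqrt p$, conditions (4) and (6) lose a power of $p$ against the true threshold.

**Remark 5.3.** The two parts together give $b_p\le5(p\ln(ep))^{2/3}$. So the exponent $2/3$ in part 1 cannot be lowered without improving the bound $b_p=O(p^{2/3})$ of Friedland et al. (2026), who suspect that exponent to be optimal. Their theorem does not directly give part 1. It allows arbitrary coordinate functionals, whereas ours must all arise from least squares under one distribution.

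**Example 5.4.** Take six states and one action, with feature vectors at the vertices of a regular hexagon centered at the origin. A representable $f$ with $\|f\|_\infty=1$ takes the values $\pm1,\pm a,\pm(1-a)$ for some $a\in[0,1]$. Under uniform sampling, $\mathbb E_d|f|=2/3$ and $\mathbb E_df^2\ge1/2$. By the proof of Theorem 4.3(1), Q-learning converges for all $P$, $R$ and bases when $\gamma<3/4$.

The hexagon is at distance $3/2$ from the square (Asplund, 1960). By the proof of Theorem 5.1(2), no basis and distribution give SNRDD for all $P$ once $\gamma>2/3$.

## 6 Pathological behavior under a known transition kernel

In Theorem 3.2(2), the kernel is chosen after the distribution. For policy evaluation, reversing this order removes the obstruction, because one can sample from the stationary distribution. With a maximum over actions, the obstruction remains almost unchanged.

**Theorem 6.1.** Let $p\ge3$ and $\gamma\lambda_{p-2}>1$. There are a deterministic kernel $P$ and a matrix $\Phi$ with $p$ columns such that, for every $d\in\Delta^\circ$:

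1. For some reward, $Q^*=\Phi\theta^*$ is representable, but the PBE has a second solution.
2. For some reward, $Q^*=\Phi\theta^*$ is representable, but $\theta^*$ is an unstable equilibrium of AVI and of the Q-learning ODE, in every basis.

The proof, in Appendix B.7, uses two extra features to let the greedy policy select among the kernels of Theorem 3.2(2).

**Remark 6.2.** If $d$ may depend on $(\Phi,P)$ but not on the reward, the threshold for PBE lies in $[1/\lambda_p,\,1/\lambda_{p-2}]$. It is therefore $(1+o(1))/\sqrt p$. The upper bound applies to every sufficient condition that does not involve the reward, including (4), (5) and (6).

## 7 Conclusion

The best sampling distribution makes the PBE uniquely solvable, and its algorithms convergent, up to the reciprocal of the maximal projection constant. Of the three conditions considered, contraction in the values reaches this threshold. The other two are limited by the distance to the cube.

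We have not determined the threshold of Q-learning in a prescribed basis for every $p$, the exact exponent for SNRDD, or the behavior at $\gamma=1/\lambda_p$. Our distributions are shown to exist, without an efficient algorithm, and they need not be stationary distributions of behavior policies.

## A Auxiliary details

**Lemma A.1 (Equalization).** Let $L:\Delta^\circ\to\mathbb R^n_{\ge0}$ be continuous, with $\sum_xd(x)L_x(d)\le c$ for all $d$. For every $c'>c$ there is $d\in\Delta^\circ$ with $\max_xL_x(d)<c'$.

*Proof.* Choose $\epsilon\in(0,1)$ with $c/(1-\epsilon)<c'$. For $q$ in the closed simplex, put $d_q=(1-\epsilon)q+\epsilon\mathbf 1/n$. Map $q$ to the set of distributions supported on $\arg\max_xL_x(d_q)$. This correspondence has nonempty convex values and a closed graph, so Kakutani's theorem gives a fixed point $q$. At that point,
$$(1-\epsilon)\max_xL_x(d_q)=(1-\epsilon)\sum_xq(x)L_x(d_q)\le\sum_xd_q(x)L_x(d_q)\le c.\qquad\square$$

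**Lemma A.2.** Let $V\in\mathbb R^{N\times m}$ have rows $v_i^\top$ and range $E$, and suppose $W_0V=I$. Then $v_i^\top W_0\sigma\ge\lambda(E)$ for some $i\in[N]$ and $\sigma\in\{\pm1\}^N$.

*Proof.* The matrix $VW_0$ is a projection onto $E$. Take a row with the largest absolute sum, and let $\sigma$ be its signs. $\square$

The next lemma is a form of restricted invertibility. Its proof follows the barrier method of Batson et al. (2012), applied to principal submatrices as in Ravichandran (2020).

**Lemma A.3.** Let $M\in\mathbb R^{p\times p}$ be symmetric positive definite with $\operatorname{tr}M^{-1}\le\tau$, and let $0\le j<p$. There is $K\subseteq[p]$ with $|K|=p-j$ and $M_{KK}\succ(j/\tau)I$.

*Proof.* Put $h=1/\tau$, and let $M_i$ be $M$ without row and column $i$. For $p\ge2$, we find $i$ with $M_i-hI\succ0$ and $\operatorname{tr}(M_i-hI)^{-1}\le\tau$. Repeating this step $j$ times proves the lemma.

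Every eigenvalue $\eta_k$ of $M$ exceeds $h$, so $M_i-hI\succ0$ for all $i$. Let $\chi(t)=\det(M-tI)$, $\chi_i(t)=\det(M_i-tI)$ and $u_k=1/(\eta_k-h)$. Then $\chi'=-\sum_i\chi_i$ and $\operatorname{tr}(M_i-hI)^{-1}=-\chi_i'(h)/\chi_i(h)$. The average of these traces with weights $\chi_i(h)>0$ is
$$\frac{\chi''(h)}{-\chi'(h)}=\frac{(\sum u_k)^2-\sum u_k^2}{\sum u_k}.$$
Since $\eta_ku_k^2=u_k+hu_k^2$, the Cauchy–Schwarz inequality gives
$$\Big(\sum u_k\Big)^2\le\Big(\sum\eta_k^{-1}\Big)\Big(\sum\eta_ku_k^2\Big)\le\tau\sum u_k+\sum u_k^2 .$$
So the average is at most $\tau$. $\square$

**Growth of $\lambda_p$.** For completeness, we check the known Lemma 2.1(3) along all integers. Let $q\equiv3\pmod4$ be prime. Deleting one column of a Paley Hadamard matrix gives $q+1$ vectors $h_i\in\{\pm1\}^q$ with $\sum h_ih_i^\top=(q+1)I$. Place each $h_i/\sqrt q$ on each of the $q^2$ non-vertical lines of $\mathbb F_q^2$. The resulting unit vectors $v\in\mathbb R^{q^2}$ satisfy $\sum vv^\top=(q+1)I$, and vectors on non-parallel lines have inner product $\pm1/q$.

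Lemma 2.1(1) with constant $t$ gives $\lambda_{q^2}\ge q-1$. The claim follows because $\lambda_p$ is nondecreasing, $\lambda_p\le\delta_p\le\sqrt p$, and the ratio of consecutive such primes tends to one.

**Stochastic approximation.** We use two standard results.

- (Robbins and Siegmund, 1971.) Suppose nonnegative adapted sequences satisfy $\mathbb E[e_{k+1}\mid\mathcal F_k]\le(1+a_k)e_k+a_k-c_k$ with $\sum a_k<\infty$. Then, almost surely, $e_k$ converges and $\sum c_k<\infty$.
- (Borkar and Meyn, 2000.) Let $F$ be Lipschitz, and suppose $F_\infty(\theta)=\lim_{c\to\infty}F(c\theta)/c$ exists. Suppose $\theta^*$ and $0$ are globally asymptotically stable for $\dot\theta=F(\theta)$ and $\dot\theta=F_\infty(\theta)$, respectively. Let $\varepsilon_{k+1}$ be martingale differences with $\mathbb E[\|\varepsilon_{k+1}\|_2^2\mid\mathcal F_k]\le C(1+\|\theta_k\|_2^2)$. With step sizes as in (3), the iteration $\theta_{k+1}=\theta_k+\alpha_k(F(\theta_k)+\varepsilon_{k+1})$ converges to $\theta^*$ almost surely.

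## B Omitted proofs

### B.1 Proof of Proposition 3.1

Let $L_x(d)=\sum_y|[\Gamma_d]_{xy}|$, which is continuous on $\Delta^\circ$. The matrix $U=D^{1/2}\Phi G_d^{-1/2}$ has orthonormal columns. With $t_x=\sqrt{d(x)}$, Lemma 2.1(1) gives
$$\sum_xd(x)L_x(d)=\sum_{x,y}d(x)d(y)\,|\phi(x)^\top G_d^{-1}\phi(y)|=\sum_{x,y}t_xt_y\,|[UU^\top]_{xy}|\le\lambda_p .$$
Now apply Lemma A.1. $\square$

### B.2 Proof of Theorem 3.2

*Part 1.* Choose $d$ with $\rho:=\gamma\|\Gamma_d\|_\infty<1$. Condition (5) holds because $P\Pi_\pi$ is stochastic. The map $\Gamma_d\mathcal H$ is a $\rho$-contraction of the range of $\Phi$. Its fixed points correspond to the solutions of (1), and its iterates are the values $\Phi\theta_k$ in (2). This gives existence, uniqueness and geometric convergence. Also,
$$\|\Phi\theta^*-Q^*\|_\infty\le\rho\|\Phi\theta^*-Q^*\|_\infty+\|\Gamma_dQ^*-Q^*\|_\infty .$$
The error bound follows because $\Gamma_dQ^*-Q^*=(\Gamma_d-I)(Q^*-\Phi\theta)$ for every $\theta$.

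*Part 2.* We turn an expansive fit into a divergent MDP, an idea that goes back to Gordon (1995). Choose $V\in\mathbb R^{N\times p}$ of rank $p$, with rows $v_j^\top$, whose range has projection constant greater than $1/\gamma$. Take one action and the states $(j,\varsigma)\in[N]\times\{\pm1\}$, with features $\varsigma v_j$. Define $Z:\mathbb R^N\to\mathbb R^n$ by $(Zu)(j,\varsigma)=\varsigma u_j$, so that $\Phi=ZV$.

Fix $d$. Since $W_dZV=I$, Lemma A.2 gives $i$ and $\sigma$ such that $\xi=W_dZ\sigma$ satisfies $L:=v_i^\top\xi>1/\gamma$. For $t\in[0,1]$, let $P_t$ send $x$ to $(i,\pm1)$ with probability $\frac12\big(1\pm t(Z\sigma)(x)\big)$. Then
$$P_t\Phi=t(Z\sigma)v_i^\top,\qquad W_dP_t\Phi=t\,\xi v_i^\top,\qquad T=-G_d(I-\gamma t\,\xi v_i^\top),$$
and the PBE reads $T\theta=-\Phi^\top DR$.

For $t=1/(\gamma L)$ we have $T\xi=0$. Thus $R=0$ gives a line of solutions. Since $\Phi^\top D$ is onto and $T$ is not, some other reward gives no solution. For $t=1$ and $R=0$, AVI started at $\xi$ produces $(\gamma L)^k\xi$, which diverges. $\square$

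### B.3 Proof of Lemma 4.1

Write $\langle C\rangle=\sum_{k,l}w_kw_lC_{kl}$, and read powers, absolute values and scalar shifts of $A$ entrywise. Let $t_k=\sqrt{w_k}$ and $s=\langle A^2\rangle$, and define
$$[B_1]_{kl}=t_kt_lA_{kl},\qquad[B_2]_{kl}=t_kt_lA_{kl}^2 .$$
Both matrices have trace one, so the singular values of each sum to at least one. Since $B_1$ has rank at most $p$, we get $s=\|B_1\|_F^2\ge1/p$.

Write $A_{kl}=a_k^\top b_l$ with $a_k,b_l\in\mathbb R^p$. Then $A_{kl}^2=\operatorname{tr}(a_ka_k^\top b_lb_l^\top)$ is an inner product of symmetric matrices, so $B_2$ has rank at most $r=p(p+1)/2$. Let $\sigma_1\ge\dots\ge\sigma_r$ be its singular values, padded with zeros if necessary. We have $\sigma_1\ge t^\top B_2t=s$. Put $q=\sqrt{p+2}$ and $u=1/q$. Then
$$\langle(A^2-u^2)^2\rangle=\sum_i\sigma_i^2-2u^2s+u^4\ge(\sigma_1-u^2)^2+\sum_{i\ge2}\sigma_i^2\ge\frac{(1-u^2)^2}{r},$$
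where the last step is Cauchy–Schwarz.

Since $|A_{kl}|\le1$, we have $(|A_{kl}|-u)^2\ge(A_{kl}^2-u^2)^2/(1+u)^2$. Therefore $\langle(|A|-u)^2\rangle\ge(1-u)^2/r$, that is,
$$2u\langle|A|\rangle\le s+c,\qquad c:=u^2-\frac{(1-u)^2}{r}.$$
Substituting $p=q^2-2$ gives $pc=1-\frac4{q(q+1)}>0$. Since $ps\ge1$,
$$\langle|A|\rangle\le\frac{1+pc}{2u}\,s=\Big(q-\frac2{q+1}\Big)s=\delta_ps.\qquad\square$$

### B.4 Proof of Proposition 4.2

Let $\mathcal C\subset\mathbb R^n$ be the convex hull of the vectors $f^2-\gamma|f|$, where $f$ is in the range of $\Phi$ and $\|f\|_\infty=1$. This set is compact.

Take $z=\sum_{k=1}^mw_k(f_k^2-\gamma|f_k|)\in\mathcal C$. After changing the signs of some $f_k$, there are $x_k\in\mathcal X$ with $f_k(x_k)=1$. The matrix $A_{kl}=f_k(x_l)$ satisfies the hypotheses of Lemma 4.1. Hence
$$\max_xz(x)\ge\sum_lw_lz(x_l)=\langle A^2\rangle-\gamma\langle|A|\rangle\ge\frac{1-\gamma\delta_p}{p}.$$
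By the minimax theorem, some probability vector $d_0$ has $d_0^\top z\ge(1-\gamma\delta_p)/p$ for all $z\in\mathcal C$. Since $\mathcal C$ is bounded, any $d\in\Delta^\circ$ close enough to $d_0$ satisfies this with half the constant. Homogeneity gives (7). $\square$

### B.5 Proof of Theorem 4.3

*Part 1.* Inequality (7) depends only on the range of $\Phi$, so fix any basis. For $f=\Phi(\theta-\theta')$,
$$\begin{aligned}(\theta-\theta')^\top\big(F(\theta)-F(\theta')\big)&=\mathbb E_d\big[f\,(\mathcal H(\Phi\theta)-\mathcal H(\Phi\theta'))\big]-\mathbb E_df^2\\&\le\gamma\|f\|_\infty\mathbb E_d|f|-\mathbb E_df^2\le-c\|\theta-\theta'\|_2^2\end{aligned}$$
for some $c>0$, by (7) and the rank assumption. Since $F$ is Lipschitz, $\theta\mapsto\theta+\alpha F(\theta)$ is a Euclidean contraction for small $\alpha>0$. So $F$ has a unique zero $\theta^*$.

The update direction in (3) has conditional mean $F(\theta_k)$ and norm $O(1+\|\theta_k-\theta^*\|_2)$. Thus $e_k=\|\theta_k-\theta^*\|_2^2$ satisfies, for some constant $C$,
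$$\mathbb E[e_{k+1}\mid\mathcal F_k]\le(1+C\alpha_k^2)e_k+C\alpha_k^2-2c\alpha_ke_k .$$
By Robbins–Siegmund, $e_k$ converges and $\sum\alpha_ke_k<\infty$ almost surely. Since $\sum\alpha_k=\infty$, the limit is zero.

*Part 2.* In this basis $G_d=I$, so $F(\theta)=W_d\mathcal H(\Phi\theta)-\theta$. The first term is a contraction with factor $\rho=\gamma\|\Gamma_d\|_\infty<1$ in the norm $\|\theta\|:=\|\Phi\theta\|_\infty$. Along the ODE, variation of constants gives
$$e^t\|\theta_t-\theta^*\|\le\|\theta_0-\theta^*\|+\rho\int_0^te^s\|\theta_s-\theta^*\|\,ds .$$
Grönwall's inequality yields $\|\theta_t-\theta^*\|\le e^{-(1-\rho)t}\|\theta_0-\theta^*\|$. The limit $F_\infty$ is $F$ with $R=0$, so the same estimate applies to it. The Borkar–Meyn theorem completes the proof.

*Part 3.* The construction in Appendix B.2 applies to any basis of the range of $V$. Take $t=1$ and $R=0$ there. Then $\det(-T)=(1-\gamma L)\det G_d<0$, so $T$ has a real eigenvalue $\mu>0$. There is one action, so $\mathbb E\theta_{k+1}=(I+\alpha_kT)\mathbb E\theta_k$. Starting from a corresponding eigenvector gives $\mathbb E\theta_k=\prod_{l<k}(1+\alpha_l\mu)\,\theta_0$, which diverges. $\square$

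### B.6 Proof of Theorem 5.1

*Part 1.* Splitting a basis into selected points and a Euclidean remainder goes back to Bourgain and Szarek (1988). Starting from a basis of maximal determinant is Auerbach's classical device. Put
$$\ell=(p\ln(ep))^{2/3},\qquad j=\min\{p,\lceil\ell\rceil\},\qquad\tau=3\sqrt p\,\ln(ep).$$

**Step 1: an enclosing ellipsoid.** Choose $x_1,\dots,x_p\in\mathcal X$ whose feature vectors have the largest absolute determinant. Change basis so that the new features $y(x)$ satisfy $y(x_i)=e_i$. Every square minor of the new feature matrix has absolute value at most one. Indeed, appending the rows $e_i$ for the missing columns turns it into a $p\times p$ determinant of feature vectors.

For $\nu\in\Delta^\circ$, let $C=\mathbb E_\nu[yy^\top]$, with eigenvalues $\eta_1\ge\dots\ge\eta_p>0$. By the Cauchy–Binet formula, each $k\times k$ principal minor of $C$ is at most
$$\sum_{X\subseteq\mathcal X,\,|X|=k}\ \prod_{x\in X}\nu(x)\le\frac1{k!}.$$
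The sum of these minors is the $k$-th elementary symmetric function of the eigenvalues. Hence $\eta_k^k\le\binom pk/k!\le p^k/(k!)^2$, and $\sqrt{\eta_k}\le e\sqrt p/k$. Therefore
$$\mathbb E_\nu[y^\top C^{-1/2}y]=\operatorname{tr}C^{1/2}\le e\sqrt p\,\ln(ep)<\tau .$$
By Lemma A.1, for some $\nu$ the matrix $M=C^{-1/2}$ satisfies $y(x)^\top My(x)\le\tau$ for all $x$. It also satisfies $\operatorname{tr}M^{-1}\le\tau$.

**Step 2: the interpolation points.** If $j<p$, take $K$ from Lemma A.3 and let $J=[p]\setminus K$. Put $B=-M_{KK}^{-1}M_{KJ}$. Completing the square gives $y^\top My\ge(y_K-By_J)^\top M_{KK}(y_K-By_J)$. Thus
$$\|y_K(x)-By_J(x)\|_2^2\le\tau^2/j\qquad\text{for all }x.\tag{8}$$
If $j=p$, take $K=\emptyset$ and $J=[p]$.

**Step 3: the basis.** Let $\nu\in\Delta^\circ$ be arbitrary again, with $C=\mathbb E_\nu[yy^\top]$. Define the invertible change of basis
$$\psi_K=y_K-C_{KJ}C_{JJ}^{-1}y_J,\qquad\psi_J=C_{JJ}^{-1/2}y_J .$$
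It depends continuously on $\nu$ and satisfies
$$\mathbb E_\nu[\psi_J\psi_J^\top]=I,\qquad\mathbb E_\nu[\psi_K\psi_J^\top]=0,\qquad\psi(x_i)=e_i\quad(i\in K).\tag{9}$$
The vector $\psi_K$ is the least-squares residual of $y_K$ on $y_J$, so (8) gives $\mathbb E_\nu\|\psi_K\|_2^2\le\tau^2/j$. Hence
$$\mathbb E_\nu\|\psi\|_1\le j+\tau\sqrt{|K|/j}\le\lceil\ell\rceil+3\ell<5\ell .$$
By Lemma A.1, we can fix $\nu$ with $\Lambda:=\max_x\|\psi(x)\|_1<5\ell$. Then $\gamma\Lambda<1$. Use the matrix $\Psi$ with rows $\psi(x)^\top$ as the feature matrix.

**Step 4: the distribution.** Conditions (4) and (6) are unchanged by rescaling $d$, so we omit normalization and set
$$d=\sum_{i\in K}\mathbf 1_{x_i}+\epsilon\nu .$$
By (9), $G_d$ is block diagonal, with blocks $I+O(\epsilon)$ on $K$ and $\epsilon I$ on $J$. Row $i$ of $\Psi^\top D$ has absolute sum $1+O(\epsilon)$ for $i\in K$, and $\epsilon\,\mathbb E_\nu|\psi_i|\le\epsilon$ for $i\in J$. Also $\|P\Pi_\pi\Psi\|_\infty\le\Lambda$. Uniformly in $P$ and $\pi$, we obtain
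$$S_i(T_\pi)\le\begin{cases}-1+\gamma\Lambda+O(\epsilon),&i\in K,\\ \epsilon(-1+\gamma\Lambda),&i\in J,\end{cases}\qquad\gamma\|W_dP\Pi_\pi\Psi\|_\infty\le\gamma\Lambda\,(1+O(\epsilon)).$$
For small $\epsilon>0$, both (4) and (6) hold.

*Part 2.* Every norm on $\mathbb R^p$ can be approximated by the maximum of finitely many absolute values of linear functionals. So there is $V\in\mathbb R^{N\times p}$ of rank $p$ whose range, with the infinity norm, is at distance greater than $1/\gamma$ from $\ell_\infty^p$.

Form $\Phi=ZV$ with one action as in Appendix B.2, and fix any basis and any $d$. The range $E$ of $\Phi$ is isometric to the range of $V$. Each $f\in E$ attains both values $\pm\|f\|_\infty$. So for every sign vector $u$, some kernel $P$ has $Pf=\|f\|_\infty u$.

Suppose (4) holds for all $P$. Let $g_i$ be the $i$-th column of $\Phi$, and define $U:E\to\ell_\infty^p$ by
$$(Uf)_i=\frac{\mathbb E_d[g_if]}{\mathbb E_d|g_i|}.$$
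Then $\|U\|\le1$. Given $f=\Phi\theta\ne0$, change its sign if needed so that $\theta_i=\|\theta\|_\infty$ for some $i$. Choose $P$ as above, with $u$ the signs of $g_i$. Then
$$\gamma\|f\|_\infty\mathbb E_d|g_i|-\mathbb E_d[g_if]=[T\theta]_i\le\theta_iS_i(T)<0 .$$
So $\|Uf\|_\infty>\gamma\|f\|_\infty$. This gives $d_{BM}(E,\ell_\infty^p)\le1/\gamma$, a contradiction.

Suppose instead that (6) holds for all $P$. Let $u$ be the signs of a row of $W_d$ with the largest absolute sum. For $f=\Phi\theta$ and the corresponding $P$,
$$\gamma\|W_d\|_\infty\|f\|_\infty\le\gamma\|W_dP\Phi\theta\|_\infty\le\|\theta\|_\infty=\|W_df\|_\infty .$$
Now $U=W_d/\|W_d\|_\infty$, restricted to $E$, gives the same contradiction. $\square$

### B.7 Proof of Theorem 6.1

**The MDP.** Put $m=p-2$. Choose $V\in\mathbb R^{N\times m}$ of rank $m$, with rows $v_j^\top$, whose range has projection constant greater than $1/\gamma$. The states are $(j,\varsigma)\in[N]\times\{\pm1\}$. The actions are the triples $a=(i,\sigma,\pm)$ with $i\in[N]$ and $\sigma\in\{\pm1\}^N$. Assign distinct unit vectors $\omega_a\in\mathbb R^2$ to the actions, with $\omega_{(i,\sigma,-)}=-\omega_{(i,\sigma,+)}$.

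In state $(j,\varsigma)$, action $a=(i,\sigma,\pm)$ leads to the state $(i,\varsigma\sigma_j)$ and has the feature vector
$$\phi\big((j,\varsigma),a\big)=(\varsigma\sigma_jv_i,\ \omega_a)\in\mathbb R^m\times\mathbb R^2 .$$
The span of these vectors contains every $(v_i,0)$ and every $(0,\omega_a)$, so $\Phi$ has rank $p$.

**Two determinants of opposite signs.** Define $Z:\mathbb R^N\to\mathbb R^n$ by $(Zu)(x)=\varsigma u_j$ when the pair $x$ leads to $(j,\varsigma)$. The first $m$ columns of $\Phi$ form $ZV$.

Fix $d$, and let $W_0$ be the first $m$ rows of $W_dZ$. Then $W_0V=I$, so Lemma A.2 gives $(i,\sigma)$ with $L:=v_i^\top W_0\sigma>1/\gamma$. For the policy that always plays $a=(i,\sigma,\pm)$,
$$P\Pi_a\Phi=(Z\sigma)(v_i,0)^\top+\mathbf 1\,(0,\omega_a)^\top .$$
A determinant is affine along rank-one updates with a fixed column vector, so $\det(I-\gamma W_dP\Pi_a\Phi)$ is affine in $\omega_a$. Its average over the two signs is therefore
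$$\det\big(I-\gamma(W_dZ\sigma)(v_i,0)^\top\big)=1-\gamma L<0 .$$
With $-\sigma$ in place of $\sigma$, the average is $1+\gamma L>0$. Since $-T_a=G_d(I-\gamma W_dP\Pi_a\Phi)$, there are actions $a$ and $b$ with
$$\det(-T_a)<0<\det(-T_b).\tag{10}$$
At $\theta^a=(0,\omega_a)$, action $a$ is the unique greedy action in every state. So $F$ is affine near $\theta^a$, with Jacobian $T_a$. The same holds for $b$.

**A second solution.** The reward changes $F$ only by an additive constant. Suppose $F$ were injective, and let $\theta(t)$ traverse the segment from $\theta^a$ to $\theta^b$. For small $\epsilon>0$, the maps
$$u\mapsto F(\theta(t)+\epsilon u)-F(\theta(t))$$
would form a homotopy of maps from the unit sphere into $\mathbb R^p\setminus\{0\}$. Its endpoints are $\epsilon T_a$ and $\epsilon T_b$, whose degrees differ by (10). This is impossible, so $F(\theta^*)=F(\theta')$ for some $\theta^*\ne\theta'$.

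Choose $R$ so that $\mathcal H(\Phi\theta^*)=\Phi\theta^*$. Then $Q^*=\Phi\theta^*$, and both $\theta^*$ and $\theta'$ solve the PBE.

**An unstable solution.** Choose $R$ instead so that $Q^*=\Phi\theta^a$. By (10), $T_a$ has a positive real eigenvalue. Likewise, the Jacobian $\gamma W_dP\Pi_a\Phi$ of AVI has a real eigenvalue greater than one. A change of basis replaces $T_a$ by $B^\top T_aB$, which preserves the sign of the determinant. Hence $\theta^a$ is unstable for both dynamics in every basis. $\square$
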